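\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\ns}[1]{\|#1\|_{\star}}

\title{On detecting mean-field feedback in the volatility of interacting particle systems}
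\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a McKean--Vlasov equation, a volatility that reacts to the distribution of the population cannot be told apart from one that merely depends on time. This paper determines when a finite interacting system reveals the difference. One system of $N$ particles is observed with step $\Delta_n$ on a fixed time interval. Its coefficients are unknown, smooth in space and $\beta$-H\"older in time, and they may involve latent individual factors. We prove that feedback from the empirical measure to the volatility can be detected uniformly over this class if and only if $N\Delta_n^{2\beta}\to0$. If $N\Delta_n^{2\beta}\to\infty$, no test beats random guessing in the minimax sense. In a kernel norm, the minimax rate for testing and estimating the feedback is
$\Delta_n^{1/4}\vee(N\Delta_n^{2\beta})^{1/(4\beta+2)}$,
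so a larger population makes the problem harder. We give an explicit rate-optimal estimator, a central limit theorem and a test of exact asymptotic level. As an application we obtain a goodness-of-fit test with power against volatility functions that agree with the null model along the whole McKean--Vlasov flow.

\medskip\noindent
\textit{Keywords:} Endogenous volatility, goodness-of-fit testing, high-frequency data, interacting particle systems, minimax rates, reflection problem.

\medskip\noindent
\textit{AMS subject classifications:} 62G10, 62C20, 62M02, 60K35, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

Mean-field diffusions describe large populations in which each agent responds to the distribution of all agents \cite{Szn91}. When this response enters the diffusion coefficient, the model makes a causal claim: risk is produced by the population, and displacing the population would change the volatility of each member. The competing explanation is that volatility moves for outside reasons common to all agents. Deciding between the two is a dynamic version of Manski's reflection problem \cite{Man93}.

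Statistical work on such volatilities is recent. Parametric estimation is treated in \cite{AHPP23}, and nonparametric estimation of a time-homogeneous convolution kernel in \cite{APP26}. Both papers take the form of the interaction as given. Tests for the drift are developed in \cite{PW26}, and a test for common noise in \cite{LL26}. Our starting point is the paper of Heidari and Podolskij \cite{HP25}. They carry the goodness-of-fit approach of \cite{DP08} over to independent copies of a McKean--Vlasov diffusion, under the condition $N\Delta_n^2\to0$. As they note in their Remark 3.1, a specification of $a(x,\mu)$ can then be checked only at the marginal laws $\mu_t$ of the process. This leaves the causal claim untested. Indeed, independent copies with volatility $a(x,\mu)$ have exactly the law of ordinary diffusions with the time-dependent volatility $(t,x)\mapsto a(x,\mu_t)$.

In a finite interacting system the empirical measure leaves the flow $(\mu_t)$, though only by an amount of order $N^{-1/2}$. For an interaction confined to the drift, this is too little. Girsanov's theorem bounds the relative entropy between the system and its independent counterpart uniformly in $N$, so even continuous observation gives no consistent test (cf.\ \cite{DMH23}). We show that for the volatility the answer depends on the sampling frequency, and we locate the boundary.

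We consider $N\ge2$ particles solving
\begin{equation}\label{model}
\begin{cases}
dX^i_t=b(t,X^i_t,U^i_t,\mu^N_t)\,dt+a(t,X^i_t,U^i_t,\mu^N_t)\,dW^i_t,\qquad t\in[0,1],\\[1ex]
\mu^N_t=N^{-1}\sum_{k=1}^N\delta_{X^k_t},\qquad X^i_0\sim\mu_0,\qquad i=1,\dots,N.
\end{cases}
\end{equation}
Here $W^i$ is a Brownian motion and $U^i$ is a Brownian motion with $U^i_0\sim\mathcal N(0,1)$. All $X^i_0,W^i,U^i$ are independent, and they generate the filtration $(\mathcal F_t)$. The processes $U^i$ are not observed. They allow each particle to have a stochastic volatility of its own, and the coefficients need not depend on them. The data are
\begin{equation}\label{data}
(X^i_{t_j})^{i=1,\dots,N}_{j=0,\dots,n},\qquad t_j=j\Delta_n,\quad\Delta_n=1/n.
\end{equation}
Both $b$ and $a$ are unknown and $\beta$-H\"older in $t$, for an arbitrary $\beta>0$. The null hypothesis is that $a$ does not depend on its measure argument. The drift may interact under either hypothesis.

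We measure the departure from the null hypothesis by the Lions derivative of $a^2$ along the observed system, in a kernel norm. Our main result is that the minimax rate for testing and for estimating this quantity is
\begin{equation}\label{rate}
r_{N,n}:=1\wedge\Big(\Delta_n^{1/4}\vee\big(N\Delta_n^{2\beta}\big)^{1/(4\beta+2)}\Big)
\end{equation}
for all $N$ and $n$, with no logarithmic gap. Hence feedback can be detected uniformly if and only if $N\Delta_n^{2\beta}\to0$. For Lipschitz time dependence this reads $N\Delta_n^2\to0$. The condition which controls a discretisation bias in \cite{HP25} is therefore, in our problem, a barrier for every procedure. We know of no earlier test or lower bound for this hypothesis.

The estimator correlates changes in the volatility of one particle with the displacements of the others. Its ingredients have precedents. Identification through the idiosyncratic shocks of a finite population is the idea behind granular instrumental variables \cite{GK24}. Products of volatility changes and returns are used to estimate the leverage effect in fixed dimension, at rate $\Delta_n^{1/4}$ \cite{WM14,KX17}. Removing a smooth trend by differences is classical \cite{WBC11}. Sums over distinct particles appear in \cite{LL26}, where differencing is also suggested as a remedy for drift bias. The difficulty here is that each pair of particles carries a signal of order $1/N$, so all expansions must be accurate at this order, uniformly in the dimension.

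For the lower bound we hide the feedback inside a random exogenous trend. That trend must be independent of the particles, so it cannot simply copy their fluctuations. We expand the fluctuations in a multiscale spline system whose coefficients are known before they act, and we absorb them one at a time into the prior. The feedback inside a single sampling interval is handled by an entropy inequality of \cite{BRS16} and, above the threshold, by a random time change.

Section~\ref{sec2} defines the model class. Section~\ref{sec3} formulates the testing problem and constructs the estimator. The results are stated in Section~\ref{sec4} and proved in Section~\ref{sec5}.

\subsubsection*{Notation}
We fix $\beta>0$ and put $q:=\lceil\beta\rceil$. For $g:[0,1]\to\R$ let
\[
\|g\|_{\mathcal C^\beta}:=\sum_{p<q}\|g^{(p)}\|_\infty+\sup_{s\ne t}\frac{|g^{(q-1)}(t)-g^{(q-1)}(s)|}{|t-s|^{\beta-q+1}},
\]
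so that $\beta=1$ means Lipschitz continuity. The letter $C$ and the symbol $O(\cdot)$ refer to deterministic constants that depend only on $\beta$, $\mu_0$ and the constant $K$ below. We write $W_1$ for the Wasserstein-1 distance on the set $\mathcal P_2$ of laws on $\R$ with finite variance. Finally, $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\E_s=\E[\,\cdot\,|\mathcal F_s]$.

\section{Assumptions}\label{sec2}

We work with $c:=a^2$ and take $a=\sqrt c$.

\begin{assumption}\label{A1}
The law $\mu_0$ is fixed and has a finite fourth moment.
\end{assumption}

\begin{definition}
A function $\partial_\mu f$ is a linear functional derivative of $f:\mathcal P_2\to\R$ if
\[
f(\mu)-f(\mu')=\int_0^1\!\int_\R\partial_\mu f\big(\lambda\mu+(1-\lambda)\mu',y\big)\,(\mu-\mu')(dy)\,d\lambda
\]
for all $\mu,\mu'\in\mathcal P_2$. The Lions derivative of $f$ is $Df(\mu,y):=\partial_y\partial_\mu f(\mu,y)$.
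\end{definition}

\begin{assumption}\label{A2}
We have $c\ge1/K$. Consider the operations $\partial_x$, $\partial_u$, $D$ and differentiation in a variable created by $D$. Every function obtained from $b$ or $c$ by at most $4q-2$ such operations exists and is jointly continuous. As a function of $t$, it has $\mathcal C^\beta$-norm at most $K$ for all values of the other arguments.
\end{assumption}

For $\beta\le1$ this asks for two bounded derivatives. Let $\M=\M(\beta,K)$ be the set of pairs $(b,c)$ satisfying Assumption~\ref{A2}. Both assumptions are in force throughout.

The functions $b$, $a$, $c$ and $Dc$ are bounded and Lipschitz in all arguments other than time, with respect to $W_1$ in the measure. Hence \eqref{model} has a unique strong solution, and so does the McKean--Vlasov equation
\begin{equation}\label{MV}
d\sX_t=b(t,\sX_t,\sU_t,\mu_t)\,dt+a(t,\sX_t,\sU_t,\mu_t)\,dW_t,\qquad\mu_t=\mathrm{Law}(\sX_t),
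\end{equation}
where $(\sX_0,W,\sU)$ is distributed as $(X^1_0,W^1,U^1)$. We put $\mathsf c_t=c(t,\sX_t,\sU_t,\mu_t)$, and $(\sX',\sU',\mathsf c')$ denotes an independent copy. For the particle system we abbreviate
\[
c^i_t:=c(t,X^i_t,U^i_t,\mu^N_t),\qquad Dc^{ik}_t:=Dc(t,X^i_t,U^i_t,\mu^N_t,X^k_t),
\]
and we define $a^i_t$ and $b^i_t$ in the same way.

\section{Testing for feedback in the volatility}\label{sec3}

Let $\M_0\subset\M$ consist of the models in which $c$ does not depend on $\mu$. We test
\[
H_0:\ (b,c)\in\M_0 .
\]
Moving particle $k$ by $dy$ changes the squared volatility of another particle $i$ by $N^{-1}Dc^{ik}_t\,dy$. We collect these responses in the \emph{feedback measure}
\begin{equation}\label{ThetaN}
\Theta^N:=\int_0^1\vartheta_t\,dt,\qquad
\vartheta_t:=\frac1{N^2}\sum_{i\ne k}Dc^{ik}_t\,c^k_t\;\delta_{(t,X^i_t,X^k_t)} .
\end{equation}
It is a random signed measure on $\R^3$ which vanishes under $H_0$. Its mean-field counterpart is
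\[
\Theta:=\int_0^1\E\big[Dc(t,\sX_t,\sU_t,\mu_t,\sX'_t)\,\mathsf c'_t\;\delta_{(t,\sX_t,\sX'_t)}\big]\,dt .
\]
If $c$ does not depend on $u$, then
$\Theta=Dc(t,x,\mu_t,y)\,c(t,y,\mu_t)\,\mu_t(dx)\mu_t(dy)dt$.
In that case $\Theta=0$ exactly when the Lions derivative of $c$ vanishes almost everywhere along the flow.

On finite signed measures on $\R^3$ we use the Gaussian kernel norm (cf.\ \cite{Gre12})
\begin{equation}\label{norm}
\ns{\sigma}^2:=\iint e^{-|z-z'|^2/2}\,\sigma(dz)\,\sigma(dz')
=\int\Big|\int e^{\mathrm i\xi\cdot z}\sigma(dz)\Big|^2\mathcal N(0,I_3)(d\xi).
\end{equation}
The second expression shows that $\ns\sigma=0$ only for $\sigma=0$. The completion under this norm is a separable real Hilbert space $\mathbb H$. We have $\ns{\delta_z}=1$ and $\ns{\delta_z-\delta_{z'}}\le|z-z'|$. So every $\phi\in\mathbb H$ defines a bounded Lipschitz function $\phi(z):=\langle\phi,\delta_z\rangle$.

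The minimax risk at separation $\rho>0$ is
\[
\mathcal R_{N,n}(\rho):=\inf_\psi\Big\{\sup_{\M_0}\P(\psi=1)+\sup_{\M}\P\big(\psi=0,\ \ns{\Theta^N}\ge\rho\big)\Big\},
\]
where $\psi$ runs through all (possibly randomised) tests based on \eqref{data}. The pathwise formulation of the alternative lets us treat all $N\ge2$ together. Deterministic alternatives are discussed in Remark~\ref{remdet}.

We now construct an estimator of $\Theta^N$. Choose an integer $\ell\ge1$ and put
\[
h:=\ell\Delta_n,\qquad\bar h:=(2q+1)h,\qquad s_m:=m\bar h\quad(0\le m<\lfloor1/\bar h\rfloor).
\]
Split the block $[s_m,s_m+\bar h)$ into consecutive windows $I_{m,-q},\dots,I_{m,q}$ of length $h$, closed on the left. For each window define the realised variance and the displacement
\[
V^i_{m,\nu}:=\frac1h\sum_{t_j\in I_{m,\nu}}(X^i_{t_{j+1}}-X^i_{t_j})^2,\qquad
R^i_{m,\nu}:=\sum_{t_j\in I_{m,\nu}}(X^i_{t_{j+1}}-X^i_{t_j}).
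\]
Take a backward difference of order $q$ of the former and a forward difference of the latter:
\[
A^i_m:=\sum_{\nu=0}^q(-1)^\nu\binom q\nu V^i_{m,-\nu},\qquad
B^i_m:=\sum_{\nu=0}^q(-1)^\nu\binom q\nu R^i_{m,\nu}.
\]
The two differences share only the central window. Our estimator is
\begin{equation}\label{est}
\widehat\Theta:=\sum_m\widehat\Theta_m,\qquad
\widehat\Theta_m:=\frac{4q+2}N\sum_{i\ne k}A^i_mB^k_m\;\delta_{(s_m,X^i_{s_m},X^k_{s_m})}.
\end{equation}
The differences remove the unknown trends in the volatility and the drift. Omitting $i=k$ removes the response of a particle's volatility to its own position. No coefficient has to be estimated beforehand, and $\ns{\widehat\Theta}^2$ is a finite sum by \eqref{norm}.

\section{Main results}\label{sec4}

Theorem~\ref{upper} describes the error of $\widehat\Theta$, and Theorem~\ref{lower} gives lower bounds for arbitrary tests. Corollary~\ref{main} combines them. Define a finite measure on $\R^3$ by
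\[
\Sigma:=8(2q+1)\binom{2q}q^2\int_0^1\E\big[\mathsf c_t^2\,\mathsf c'_t\;\delta_{(t,\sX_t,\sX'_t)}\big]\,dt .
\]

\begin{theorem}\label{upper}
\begin{itemize}
\item[(i)] If $\bar h\le1$ and $Nh^{2\beta}\le1$, then
\[
\sup_\M\E\ns{\widehat\Theta-\Theta^N}^2\le C\big(\ell^{-1}+h+Nh^{2\beta}\big).
\]
Moreover, $\sup_\M\E\ns{\Theta^N-\Theta}^2\le C/N$ for every $N\ge2$.
\item[(ii)] Fix a model in $\M$ and suppose that
\begin{equation}\label{regime}
N\to\infty,\qquad\ell\to\infty,\qquad\ell\,r_{N,n}^2\to0 .
\end{equation}
Then $\sqrt\ell\,(\widehat\Theta-\Theta^N)$ converges in law in $\mathbb H$ to a centred Gaussian element $\mathcal G$ with $\E\langle\mathcal G,\phi\rangle^2=\int\phi^2\,d\Sigma$.
\end{itemize}
\end{theorem}

For $N\to\infty$, a window size satisfying \eqref{regime} exists precisely when $N\Delta_n^{2\beta}\to0$.

\begin{theorem}\label{lower}
There is $K_0=K_0(\beta)$ such that the following holds for $K\ge K_0$.
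\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $\delta>0$ such that $\mathcal R_{N,n}(\delta r_{N,n})\ge1-\varepsilon$ for all $N\ge2$ and $n\ge1$.
\item[(ii)] There is $\rho_0>0$ such that $\mathcal R_{N,n}(\rho_0)\ge1-C(N\Delta_n^{2\beta})^{-1/3}$ for all $N\ge2$ and $n\ge1$.
\end{itemize}
Part (ii), and part (i) for $N\ge n^{\beta-1/2}$, remain true if it is known that $b=0$ and that $c$ depends only on $(t,\mu)$.
\end{theorem}

\begin{corollary}\label{main}
Let $K\ge K_0$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators based on \eqref{data},
\[
C^{-1}r_{N,n}^2\le\inf_{\check\Theta}\sup_\M\E\ns{\check\Theta-\Theta^N}^2\le Cr_{N,n}^2 .
\]
\item[(ii)] Along any sequence of triples $(N,n,\rho)$, the risk $\mathcal R_{N,n}(\rho)$ tends to $0$ if $\rho/r_{N,n}\to\infty$, and to $1$ if $\rho/r_{N,n}\to0$.
\item[(iii)] We have $\mathcal R_{N,n}(\rho)\to0$ for every fixed $\rho>0$ if and only if $N\Delta_n^{2\beta}\to0$. If $N\Delta_n^{2\beta}\to\infty$, then $\mathcal R_{N,n}(\rho)\to1$ for every $\rho\le\rho_0$.
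\end{itemize}
\end{corollary}

\begin{remark}
(Why more particles hurt) Over a window of length $h$, feedback of strength $\rho$ moves the average squared volatility by $\rho\sqrt{h/N}$. The sampling error is $(N\ell)^{-1/2}$ and the latent factors contribute $\sqrt{h/N}$. Both shrink with $N$ at the same speed as the signal. The exogenous trend moves by $h^\beta$, which does not shrink. Over $1/h$ windows the squared signal-to-noise ratio is $\rho^2/(\ell^{-1}+h+Nh^{2\beta})$, and optimising over $\ell$ gives \eqref{rate}. For $\beta=1$ and $\sqrt n\le N\le n^2$ the rate is $(N\Delta_n^2)^{1/6}$.\qed
\end{remark}

\begin{remark}\label{remdet}
(The threshold does not depend on the norm) Let $N\to\infty$ and restrict $\M$ to coefficients without latent factors. The alternatives in the proof of Theorem~\ref{lower} are also separated in terms of $\ns\Theta$, by \eqref{sep}. Together with Theorem~\ref{upper}(i), this shows that Corollary~\ref{main}(iii) holds for the alternatives $\{\ns\Theta\ge\rho\}$. With another $\rho_0$, it also holds for the alternatives $\{L_D\ge\rho\}$, where
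\[
L_D:=\int_0^1\!\iint Dc(t,x,\mu_t,y)^2\,\mu_t(dx)\mu_t(dy)\,dt .
\]
To see this, note first that $\ns\Theta^2\le K^2L_D$. Conversely, $L_D\le K\int\phi_c\,d\Theta$ for $\phi_c(t,x,y)=Dc(t,x,\mu_t,y)$. The functions $\phi_c$ are uniformly bounded and equicontinuous, and the measures $|\Theta|$ are uniformly bounded and tight. By the theorems of Prokhorov and Arzel\`a--Ascoli, $\ns\Theta\to0$ along a sequence of models therefore forces $L_D\to0$.\qed
\end{remark}

\begin{remark}
(Scope) By conditioning, Theorem~\ref{upper}(i) also covers random coefficients in $\M$ that are independent of $(X^i_0,W^i,U^i)_i$. An example is an exogenous common volatility factor with H\"older paths. The lower bounds are minimax statements over classes with unknown time dependence. They do not exclude better tests inside a parametric model. For models without latent factors and $N<n^{\beta-1/2}$, we do not claim that $\Delta_n^{1/4}$ is optimal.\qed
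\end{remark}

\subsection{Estimation of the critical values}

The law of $\ns{\mathcal G}$ depends on the unknown coefficients. We reproduce it by a wild bootstrap \cite{Wu86} over the time blocks. Fix $\alpha\in(0,1)$ and $J\in\mathbb N$ such that $\alpha(J+1)$ is an integer. Draw independent uniform signs $e^{(j)}_m\in\{-1,1\}$, independently of the system, and put
\[
\widehat\Theta^{(j)}:=\sum_me^{(j)}_m\widehat\Theta_m,\qquad j=1,\dots,J.
\]
For a statistic $S$, let $\psi(S)$ be the test that rejects when fewer than $\alpha(J+1)$ of the numbers $\ns{\widehat\Theta^{(j)}}$ are at least $S$.

\begin{proposition}\label{boot}
Assume \eqref{regime} and let $\psi=\psi(\ns{\widehat\Theta})$. Then $\P(\psi=1)\to\alpha$ for every model in $\M_0$. Moreover, eventually and for all $\rho>0$,
\[
\sup_\M\P\big(\psi=0,\ \ns{\Theta^N}\ge\rho\big)\le\frac{CJ}{\ell\rho^2}.
\]
\end{proposition}

If $\rho\le1$ and $\rho/r_{N,n}\to\infty$, the choice $\ell=\lceil(\rho r_{N,n})^{-1}\rceil$ is admissible and makes this bound tend to zero. Exact asymptotic level is thus compatible with the optimal separation rate.

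The same critical values serve for goodness-of-fit. Suppose that $c$ does not depend on $u$. Let $c_1,\dots,c_d$ be known functions of $(t,x,\mu)$ with the smoothness of Assumption~\ref{A2}, and suppose that the functions $c_p(t,x,\mu_t)$ are linearly independent in $L^2(\mu_t(dx)dt)$. Put $c_\lambda=\sum_p\lambda_pc_p$. The hypothesis studied in \cite{HP25} is
\[
L:=\min_{\lambda\in\R^d}\int_0^1\!\int(c-c_\lambda)^2(t,x,\mu_t)\,\mu_t(dx)\,dt=0 .
\]
We test the stronger hypothesis that $c=c_\lambda$ as functions of $(t,x,\mu)$, for some $\lambda$. Let $\widehat\lambda$ be the least squares coefficient of $\Delta_n^{-1}(X^i_{t_{j+1}}-X^i_{t_j})^2$ on $(c_p(t_j,X^i_{t_j},\mu^N_{t_j}))_{p\le d}$. Let $\widetilde\Theta$ be the sum $\Delta_n\sum_{j<n}\vartheta_{t_j}$, computed with $c_{\widehat\lambda}$ in place of $c$.

\begin{proposition}\label{gof}
Assume \eqref{regime} and let $\psi=\psi(\ns{\widehat\Theta-\widetilde\Theta})$. If $c=c_\lambda$ for some $\lambda$, then $\P(\psi=1)\to\alpha$. If $L=0$ with minimiser $\lambda$, but $D(c-c_\lambda)(t,x,\mu_t,y)\neq0$ on a set of positive $\mu_t(dx)\mu_t(dy)dt$-measure, then $\P(\psi=1)\to1$.
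\end{proposition}

For example, let $b=0$, let $\mu_0$ be centred and let $c=2+\arctan\int x\,\mu(dx)$. The solution of \eqref{MV} has constant volatility, so $L=0$ for $d=1$ and $c_1=1$. The test of Proposition~\ref{gof} nevertheless rejects constant volatility with probability tending to one.

\section{Proofs}\label{sec5}

Put $\Y_t=(X^i_t,U^i_t)_{i\le N}\in\R^{2N}$. We also regard $a^i,b^i,c^i$ as functions of $(t,\mathbf y)$. The chain rule for empirical measures gives
\begin{equation}\label{chain}
\partial_{x_k}c^i=1_{\{i=k\}}\partial_xc+N^{-1}Dc^{ik},
\end{equation}
and similarly for $a^i$ and $b^i$. These derivatives are bounded by $C\kappa_{ik}$, where
\[
\kappa_{ik}:=1_{\{i=k\}}+N^{-1},\qquad\sum_i\kappa_{ik}=2,\qquad\sum_l\kappa_{il}\kappa_{lk}\le3\kappa_{ik}.
\]
Let $\mathcal D^k$ and $\widetilde{\mathcal D}^k$ be the Malliavin derivatives with respect to $W^k$ and $U^k$. We use the differentiability of solutions of SDEs, the duality relation and the Clark--Ocone formula from \cite[Sections 1.3 and 2.2]{Nua06}. We begin with two lemmas, the first of which is standard.

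\begin{lemma}\label{basic}
Let $0\le s\le r\le t\le1$ and $2\le p\le8$. Let $\|\cdot\|_p$ be the $L^p$-norm conditional on $\mathcal F_s$.
\begin{itemize}
\item[(i)] $\|X^i_t-X^i_r\|_p\le C\sqrt{t-r}$, and $\|\Phi_t-\Phi_s\|_p\le C\big((t-s)^\beta+\sqrt{t-s}\big)$ for $\Phi=a^i,c^i,Dc^{ik}$.
\item[(ii)] $\|\mathcal D^k_rX^i_t-1_{\{i=k\}}a^k_r\|_p+\|\widetilde{\mathcal D}^k_rX^i_t\|_p\le C\kappa_{ik}\sqrt{t-r}$.
\item[(iii)] If $\Phi$ takes values in a Hilbert space, is bounded by $1$ and is $1$-Lipschitz (for $W_1$ in the measure), then
\[
\E\Big\|\frac1{N^2}\sum_{i\ne k}\Phi(X^i_t,U^i_t,X^k_t,U^k_t,\mu^N_t)-\E\Phi(\sX_t,\sU_t,\sX'_t,\sU'_t,\mu_t)\Big\|^2\le\frac CN .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the Burkholder--Davis--Gundy (BDG) inequality and the Lipschitz bounds.

For (ii), both derivatives solve
\[
\eta^i_t=1_{\{i=k\}}\eta^0_t+\int_r^t\sum_l\partial_{x_l}b^i_v\,\eta^l_v\,dv+\int_r^t\sum_l\partial_{x_l}a^i_v\,\eta^l_v\,dW^i_v .
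\]
Here $\eta^0_t=a^k_r$ for $\mathcal D^k_r$, and $\eta^0_t=\int_r^t\partial_ub^k_v\,dv+\int_r^t\partial_ua^k_v\,dW^k_v$ for $\widetilde{\mathcal D}^k_r$. By BDG and Minkowski's inequality, $g(t)=\max_i\|\eta^i_t\|_p/\kappa_{ik}$ satisfies $g(t)^2\le C+C\int_r^tg(v)^2dv$. Thus $g\le C$, and inserting this in the equation gives (ii).

For (iii) we use the coupling of \cite{Szn91}. Let $\sX^i$ solve \eqref{MV} with inputs $(X^i_0,W^i,U^i)$, and let $\bar\mu^N_t$ be the empirical measure of the $\sX^i_t$. If $F_t$ is the distribution function of $\mu_t$, then
\[
\big(\E W_1^2(\bar\mu^N_t,\mu_t)\big)^{1/2}\le N^{-1/2}\int\sqrt{F_t(1-F_t)}\,dx\le CN^{-1/2},
\]
because the fourth moments of $\mu_t$ are bounded. Gronwall's lemma gives $\E|X^i_t-\sX^i_t|^2+\E W_1^2(\mu^N_t,\mu_t)\le C/N$. So we may replace $(X^i_t,\mu^N_t)$ by $(\sX^i_t,\mu_t)$. What remains is a bounded $U$-statistic of independent variables, whose variance is $O(1/N)$.
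\end{proof}

\begin{lemma}\label{poly}
For every block $m$ and particle $i$, we have $|\E_{s_m}A^i_m|\le Ch^\beta$ and $|\E_{s_m}B^i_m|\le Ch^{1+\beta}$.
\end{lemma}

\begin{proof}
For $F\in C^r(\R^{2N})$ put $|F|_r=\sum_{|\gamma|\le r}\|\partial^\gamma F\|_\infty$, where $\gamma$ runs through multi-indices and $r\le4q-2$. By iterating \eqref{chain}, a derivative of $b^i$ or $c^i$ that involves exactly $p$ particles other than $i$ has $\mathcal C^\beta$-norm in time at most $CN^{-p}$. There are at most $CN^p$ such derivatives. Hence $|b^i(t,\cdot)|_r+|c^i(t,\cdot)|_r\le C$.

Leibniz's rule gives $|FG|_r\le2^r|F|_r|G|_r$. Also, a multi-index of order at most $r$ involves at most $r$ coordinates. Therefore the generator
\[
\mathcal L_t=\sum_k\big(b^k\partial_{x_k}+\tfrac12c^k\partial^2_{x_k}+\tfrac12\partial^2_{u_k}\big)
\]
satisfies $|\mathcal L_tF|_{r-2}\le C|F|_r$, uniformly in $N$.

Write $s=s_m$. Interpolate $b^k$ and $c^k$ in time at $q$ equally spaced points of $[s,s+\bar h]$. Interpolation commutes with spatial derivatives. So the interpolants are polynomials in $t-s$ whose coefficients are $O(1)$ in $|\cdot|_r$, and the errors on $[s,s+\bar h]$ are $O(h^\beta)$ in $|\cdot|_r$.

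Let $s\le t\le t'\le s+\bar h$, and let $|G|_r\le C$ for some $r\ge2q$. Applying Dynkin's formula $q$ times gives
\[
\E_tG(\Y_{t'})=\sum_{p<q}\int_{t<v_1<\dots<v_p<t'}\mathcal L_{v_1}\cdots\mathcal L_{v_p}G(\Y_t)\,dv+O(h^q).
\]
Replace the coefficients of each generator by their interpolants. This yields
\begin{equation}\label{dyson}
\E_tG(\Y_{t'})=\sum_{p,p'}(t-s)^p(t'-s)^{p'}G_{pp'}(\Y_t)+O(h^\beta),\qquad|G_{pp'}|_{r-2q+2}\le C,
\end{equation}
where the number of terms depends only on $q$. By interpolation, \eqref{dyson} also holds for $G=b^i(t',\cdot)$ and $G=c^i(t',\cdot)$, with $r=4q-2$ and hence $|G_{pp'}|_{2q}\le C$.

Now let $|F|_{2q}\le C$ and apply \eqref{dyson} once more, to $FG_{pp'}$ between the times $s$ and $t$. Monomials of degree at least $q$ are $O(h^\beta)$. We conclude that
\begin{equation}\label{twotime}
\E_s[F(\Y_t)\,b^i_{t'}]\quad\text{and}\quad\E_s[F(\Y_t)\,c^i_{t'}]
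\end{equation}
are within $O(h^\beta)$ of polynomials in $(t,t')$ of total degree less than $q$.

We use this with $F=1$ and with $F(\mathbf y)=g(x_i-X^i_s)$, where $g$ is smooth, compactly supported and equal to the identity on $[-1,1]$. In the second case, replacing $F(\Y_t)$ by $X^i_t-X^i_s$ in \eqref{twotime} costs at most $C\E_s|X^i_t-X^i_s|^{2q}\le Ch^q$. With $\underline t=\Delta_n\lfloor t/\Delta_n\rfloor$, It\^o's formula gives
\[
\E_sV^i_{m,\nu}=\frac1h\int_{I_{m,\nu}}\E_s\big[c^i_t+2(X^i_t-X^i_{\underline t})b^i_t\big]\,dt,\qquad
\E_sR^i_{m,\nu}=\int_{I_{m,\nu}}\E_sb^i_t\,dt .
\]
Shifting $t$ by $\nu h$ shifts $\underline t$ by the same amount. Hence these two quantities are polynomials in $\nu$ of degree less than $q$, up to $O(h^\beta)$ and $O(h^{1+\beta})$ respectively. Differences of order $q$ annihilate such polynomials.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

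The bound on $\Theta^N-\Theta$ follows from Lemma~\ref{basic}(iii). For the rest, put $\epsilon:=\sqrt Nh^\beta+\sqrt h\le2$. In Steps 1 and 2 we fix a block, drop the index $m$, write $s=s_m$ and use $L^p$-norms conditional on $\mathcal F_s$.

\medskip\noindent\textit{Step 1: the size of one block.}
For a family $Y=(Y^i)_{i\le N}$ of random variables define
\[
[Y]:=\sup_{f\in\mathbb C^N,\ |f_i|\le1}\Big\|N^{-1/2}\sum_if_iY^i\Big\|_4+\max_i\|Y^i\|_4 .
\]
Introduce the bilinear form
\[
\Q(Y,\widetilde Y):=\frac{4q+2}N\sum_{i\ne k}Y^i\widetilde Y^k\delta_{(s,X^i_s,X^k_s)},
\]
so that $\widehat\Theta_m=\Q(A,B)$. At any frequency, the Fourier transform of $\Q(Y,\widetilde Y)$ is $4q+2$ times
\[
\Big(N^{-1/2}\sum_if_iY^i\Big)\Big(N^{-1/2}\sum_kg_k\widetilde Y^k\Big)-\frac1N\sum_if_ig_iY^i\widetilde Y^i,
\]
with $\mathcal F_s$-measurable $f_i,g_k$ of modulus one. By \eqref{norm} and H\"older's inequality,
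\begin{equation}\label{bil}
\E_s\ns{\Q(Y,\widetilde Y)}^2\le C[Y]^2[\widetilde Y]^2 .
\end{equation}

Let $p_A=\sum_{\nu=0}^q(-1)^\nu\binom q\nu1_{I_{-\nu}}$ and $p_B=\sum_{\nu=0}^q(-1)^\nu\binom q\nu1_{I_\nu}$. By It\^o's formula, $A=A_0+A_1+A_2$ and $B=B_0+B_1+B_2$, where
\begin{align*}
A^i_0&=\frac{2c^i_s}h\int p_A(t)(W^i_t-W^i_{\underline t})\,dW^i_t,
&B^i_0&=a^i_s\int p_B(t)\,dW^i_t,\\
A^i_1&=\frac1h\int p_A(t)\big(c^i_t+2(X^i_t-X^i_{\underline t})b^i_t\big)\,dt,
&B^i_1&=\int p_B(t)\,b^i_t\,dt,\\
A^i_2&=\frac2h\int p_A(t)(X^i_t-X^i_{\underline t})a^i_t\,dW^i_t-A^i_0,
&B^i_2&=\int p_B(t)(a^i_t-a^i_s)\,dW^i_t .
\end{align*}
Suppose that $Y^i=\int_s^{s+\bar h}y^i_t\,dW^i_t$ with $\|y^i_t\|_4\le\lambda$. Since the $W^i$ are orthogonal, BDG gives $[Y]\le C\lambda\sqrt h$. With Lemma~\ref{basic}(i) and $\Delta_n/h=1/\ell$, we obtain
\begin{equation}\label{b1}
[A_0]\le C\ell^{-1/2},\quad[A_2]\le C\epsilon\ell^{-1/2},\quad[B_0]\le C\sqrt h,\quad[B_2]\le C\epsilon\sqrt h .
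\end{equation}
For a functional $F$ of the block, the Clark--Ocone formula and BDG give
\[
\|F-\E_sF\|_4^2\le C\sum_k\int_s^{s+\bar h}\big(\|\mathcal D^k_rF\|_4^2+\|\widetilde{\mathcal D}^k_rF\|_4^2\big)\,dr .
\]
If $\|\mathcal D^k_rY^i\|_4+\|\widetilde{\mathcal D}^k_rY^i\|_4\le\lambda\kappa_{ik}$, it follows that $[Y-\E_sY]\le C\lambda\sqrt h$. By \eqref{chain} and Lemma~\ref{basic}(ii), this applies to $A_1$ with $\lambda=C$ and to $B_1$ with $\lambda=Ch$. Since $\E_sA=\E_sA_1$ and $\E_sB=\E_sB_1$, Lemma~\ref{poly} bounds the means. Thus
\begin{equation}\label{b2}
\begin{aligned}
{}[A_1-\E_sA_1]&\le C\sqrt h,&\qquad[\E_sA_1]&\le C\sqrt Nh^\beta,\\
[B_1-\E_sB_1]&\le Ch^{3/2},&[\E_sB_1]&\le C\sqrt Nh^{1+\beta}.
\end{aligned}
\end{equation}
In particular $[A-A_0]\le C\epsilon$, $[B-B_0]\le C\epsilon\sqrt h$, $[A]\le C$ and $[B]\le C\sqrt h$. Put $\Xi_m:=\Q(A_0,B_0)$. For $i\ne k$ the variables $A_0^i$ and $B_0^k$ are conditionally independent and centred. Together with \eqref{bil}, this gives
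\begin{equation}\label{block}
\E_s\Xi_m=0,\qquad\E_s\ns{\Xi_m}^2\le Ch/\ell,\qquad\E_s\ns{\widehat\Theta_m-\Xi_m}^2\le C\epsilon^2h .
\end{equation}

\medskip\noindent\textit{Step 2: the mean of one block.}
We show that
\begin{equation}\label{mean}
\ns{\E_s\widehat\Theta_m-\bar h\vartheta_s}\le C\epsilon h .
\end{equation}
First,
\[
\E_s\Q(A,B_1)=\Q(\E_sA_1,\E_sB_1)+\E_s\Q(A,B_1-\E_sB_1).
\]
By \eqref{bil} and \eqref{b2}, its norm is at most $C(Nh^{2\beta+1}+h^{3/2})\le C\epsilon h$.

It remains to treat $B^k-B^k_1=\int p_B(r)a^k_r\,dW^k_r$. Let $i\ne k$. This integral is orthogonal to $A^i_0+A^i_2$. By duality,
\[
\E_s\big[A^i(B^k-B^k_1)\big]=\int p_B(r)\,\E_s\big[a^k_r\,\mathcal D^k_rA^i_1\big]\,dr .
\]
Since $\kappa_{ik}=1/N$, formula \eqref{chain} and Lemma~\ref{basic}(i),(ii) show that, for $r\le t$ in the block,
\[
\big\|\mathcal D^k_rc^i_t-N^{-1}Dc^{ik}_ta^k_r\big\|_2+\big\|\mathcal D^k_r\big((X^i_t-X^i_{\underline t})b^i_t\big)\big\|_2\le C\sqrt h/N .
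\]
Both derivatives vanish for $r>t$. Moreover $\iint_{r<t}p_A(t)p_B(r)\,dr\,dt=h^2/2$, because only the central window contributes. Freezing the coefficients at time $s$ by Lemma~\ref{basic}(i), we get
\[
\E_s\big[A^i(B^k-B^k_1)\big]=\frac h{2N}\big(Dc^{ik}_sc^k_s+O(\epsilon)\big).
\]
Multiply by $(4q+2)N^{-1}\delta_{(s,X^i_s,X^k_s)}$ and sum over $i\ne k$. This proves \eqref{mean}.

\medskip\noindent\textit{Step 3: summation.}
We have
\begin{align*}
\widehat\Theta-\Theta^N-\sum_m\Xi_m
={}&\sum_m\big(\widehat\Theta_m-\Xi_m-\E_{s_m}\widehat\Theta_m\big)\\
&+\sum_m\big(\E_{s_m}\widehat\Theta_m-\bar h\vartheta_{s_m}\big)
+\Big(\bar h\sum_m\vartheta_{s_m}-\Theta^N\Big).
\end{align*}
There are at most $1/h$ blocks. The first sum consists of martingale differences, so its second moment is $O(\epsilon^2)$ by \eqref{block}. The second sum is $O(\epsilon)$ by \eqref{mean}. For the last term, Lemma~\ref{basic}(i) gives $\E\ns{\vartheta_t-\vartheta_{s_m}}^2\le C\epsilon^2$ on block $m$. The part of $[0,1]$ not covered by blocks has length at most $\bar h$, and $\ns{\vartheta_t}\le K^2$. Therefore
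\begin{equation}\label{expansion}
\E\Big\|\widehat\Theta-\Theta^N-\sum_m\Xi_m\Big\|_\star^2\le C\epsilon^2 .
\end{equation}
Since $\E\ns{\sum_m\Xi_m}^2\le C/\ell$ by \eqref{block}, part (i) follows.

\medskip\noindent\textit{Step 4: the limit law.}
Under \eqref{regime} we eventually have $\ell h\le(\ell r_{N,n}^2)^2$ and $\ell Nh^{2\beta}\le(\ell r_{N,n}^2)^{2\beta+1}$. Hence $\ell\epsilon^2\to0$. By \eqref{expansion} it suffices to treat $\sqrt\ell\sum_m\Xi_m$.

Given $\mathcal F_s$, the pairs $(A^i_0,B^i_0)$ are independent and centred, with
\[
\E_s(A^i_0)^2=\frac2\ell\binom{2q}q(c^i_s)^2,\qquad\E_s(B^i_0)^2=h\binom{2q}qc^i_s,\qquad\E_s[A^i_0B^i_0]=0 .
\]
The last identity holds because $A^i_0$ is even and $B^i_0$ is odd in the increments of $W^i$. For $\phi\in\mathbb H$ we deduce that
\[
\ell\sum_m\E_{s_m}\langle\Xi_m,\phi\rangle^2
=8(2q+1)\binom{2q}q^2\sum_m\frac{\bar h}{N^2}\sum_{i\ne k}\phi^2(s_m,X^i_{s_m},X^k_{s_m})(c^i_{s_m})^2c^k_{s_m}.
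\]
This tends to $\int\phi^2d\Sigma$ in $L^2$, by Lemma~\ref{basic}(iii) and convergence of Riemann sums. Conditionally, $\langle\Xi_m,\phi\rangle$ is a polynomial of degree three in Gaussian variables. So its fourth moment is at most $C$ times its squared variance, and
$\ell^2\sum_m\E\langle\Xi_m,\phi\rangle^4\le Ch\ns\phi^4\to0$.
The martingale central limit theorem gives convergence of all finite-dimensional projections.

Let $\Pi_p$ be the projection onto the orthogonal complement of the first $p$ vectors of an orthonormal basis of $\mathbb H$. The same variance computation gives
\[
\ell\,\E\Big\|\Pi_p\sum_m\Xi_m\Big\|_\star^2\to\int\ns{\Pi_p\delta_z}^2\,\Sigma(dz).
\]
The right side tends to $0$ as $p\to\infty$, by dominated convergence. This yields convergence in $\mathbb H$.\qed

\subsection{Proof of Theorem \ref{lower}}

We need two comparison lemmas. The first is a simple form of the Hellinger process bounds in \cite[Section V.4]{JS03}.

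\begin{lemma}\label{seq}
Let $P$ and $Q$ be laws of a finite sequence of variables in Polish spaces. Let $P_j$ and $Q_j$ be the conditional laws of the $j$th variable given the earlier ones, and put $\mathcal E=\E_P\sum_j\Hel^2(P_j,Q_j)$. Then $\TV(P,Q)\le3\mathcal E^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $0<\mathcal E<1$. Put $x=\mathcal E^{2/3}$. Let $Q'$ use the kernel $Q_j$ as long as $\sum_{l\le j}\Hel^2(P_l,Q_l)\le x$, and the kernel $P_j$ afterwards. The affinities $\pi_j=1-\Hel^2(P_j,Q'_j)/2$ satisfy $\prod_j\pi_j\ge1-x/2$ on every path. The affinity of $P$ and $Q'$ is the mean of $\prod_j\pi_j$ under the law with kernels $\sqrt{dP_j\,dQ'_j}/\pi_j$. Hence $\TV(P,Q')\le\Hel(P,Q')\le\sqrt x$.

The laws $Q'$ and $Q$ coincide on the event $E=\{\sum_j\Hel^2(P_j,Q_j)\le x\}$. Therefore $\TV(Q',Q)\le Q'(E^c)\le\sqrt x+\mathcal E/x$. Adding the two bounds proves the lemma.
\end{proof}

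For $\xi\in\R^N$ we write $\bar\xi=N^{-1}\sum_i\xi^i$.

\begin{lemma}\label{onestep}
Let $d\xi^i_t=\sqrt{g^i(t,\bar\xi_t)}\,dW^i_t$ with $\xi_0=0$. Suppose that the $g^i$ are continuous, $C^1$ in the second variable, and satisfy $C^{-1}\le g^i\le C$ and $|\partial_xg^i|\le C\theta$. Let $G^i_t=\int_0^t\sqrt{g^i(v,0)}\,dW^i_v$. Then
\[
\Hel^2\big(\mathrm{Law}(\xi_{\Delta_n}),\mathrm{Law}(G_{\Delta_n})\big)\le C\theta^2\Delta_n .
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1.1]{BRS16}; see also \cite[inequality (1.8)]{RW23}. Consider two diffusions $G$ and $\xi$ with the same initial law and generators $\operatorname{tr}(\mathsf a_1\nabla^2)$ and $\operatorname{tr}(\mathsf a_2\nabla^2)$. Suppose that both matrices are bounded, uniformly elliptic and uniformly Lipschitz in space. Let $p_t$ be the density of $G_t$, and put
\[
\Phi=(\mathsf a_1-\mathsf a_2)\nabla\log p_t+\operatorname{div}(\mathsf a_1-\mathsf a_2).
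\]
Then the relative entropy of $\mathrm{Law}(G_t)$ with respect to $\mathrm{Law}(\xi_t)$ is at most
$\frac12\int_0^t\E|\mathsf a_2^{-1/2}\Phi|^2(v,G_v)\,dv$.

In our case the matrices are diagonal, with entries $g^i(t,0)/2$ and $g^i(t,\bar\xi)/2$. The $G^i_t$ are independent centred Gaussian variables with variances of order $t$. Hence
\[
|\Phi^i(t,G_t)|\le C\theta\big(|\bar G_t|\,|G^i_t|/t+1/N\big).
\]
Since $\|\bar G_t\|_4\le C\sqrt{t/N}$ and $\|G^i_t\|_4\le C\sqrt t$, we get $\sum_i\E|\Phi^i(t,G_t)|^2\le C\theta^2$. It remains to recall that $\Hel^2$ is bounded by the relative entropy.
\end{proof}

\noindent\textit{Step 1: three families of models.}
Let $b=0$, $\chi=2+\arctan$ and $Z(\mu)=\arctan\int x\,(\mu-\mu_0)(dx)$. For $\theta\in[0,1]$, $\|v\|_{\mathcal C^\beta}\le1$ and $\|w\|_{\mathcal C^\beta}\le1/2$, consider
\begin{align*}
\text{(A)}\qquad c&=\chi\big(v(t)+\theta Z(\mu)\big),\\
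\text{(B)}\qquad c&=\chi\big(u+\theta Z(\mu)\big),\\
\text{(C)}\qquad c&=(1+w(t))\exp\big(v(t)+\theta Z(\mu)\big).
\end{align*}
All these models belong to $\M(\beta,K_0)$ for some $K_0=K_0(\beta)$. They belong to $\M_0$ when $\theta=0$.

We claim that for every $\varepsilon\in(0,1)$ there is $\gamma_\varepsilon>0$ such that, in all these models and for all $N\ge2$,
\begin{equation}\label{sep}
\P\big(\ns{\Theta^N}\ge\gamma_\varepsilon\theta\big)\ge1-\varepsilon,\qquad\ns\Theta\ge\gamma_{1/2}\,\theta .
\end{equation}
By Markov's inequality there is $R=R(\varepsilon)$ such that
\[
\frac1N\sum_i\sup_t\big(|X^i_t|^2+|U^i_t|^2\big)\le R^2/4
\]
with probability at least $1-\varepsilon$. On this event the mean of $\mu^N_t$ is bounded by $R$. Also, at least $3N/4$ of the paths $(X^i,U^i)$ stay in $[-R,R]^2$, and they form at least $N^2/4$ ordered pairs with $i\ne k$. For these pairs, $Dc^{ik}_tc^k_t$ is at least $\theta$ times a positive constant depending on $R$. Both $\Theta^N$ and the kernel in \eqref{norm} are nonnegative, and the kernel is bounded below on compact sets. This gives the first claim. The second follows by letting $N\to\infty$ in a fixed model and using Theorem~\ref{upper}(i).

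Below we draw $v$ and $w$ from priors that do not depend on $\theta$, independently of $(X^i_0,W^i,U^i)_i$. Let $P_\theta$ be the resulting law of the data. Bounding suprema by averages gives
\begin{equation}\label{reduce}
\mathcal R_{N,n}(\rho)\ge1-\TV(P_\theta,P_0)-\sup_{v,w}\P\big(\ns{\Theta^N}<\rho\big),
\end{equation}
where the last probability refers to the parameter $\theta$. To bound the total variation distance, we reveal auxiliary variables in addition to the data and apply Lemma~\ref{seq}. These variables may be defined differently for $\theta$ and for $0$, since in both cases the data remain a marginal of the revealed sequence.

\medskip\noindent\textit{Step 2: a causal multiscale expansion.}
Write $Z_t=Z(\mu^N_t)$, and $Z_t=Z_0$ for $t<0$. The mean of $\mu^N_t$ is a martingale whose quadratic variation grows at rate at most $C/N$. Hence
\begin{equation}\label{osc}
\E Z_0^2\le C/N,\qquad\E\sup_{s\le t\le s+x}|Z_t-Z_s|^2\le Cx/N .
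\end{equation}
Let $\varphi$ be the cardinal B-spline of degree $q$; see \cite[Chapter 4]{Chu92}. It is nonnegative, vanishes outside $(0,q+1)$ and has a Lipschitz derivative of order $q-1$. It satisfies
\[
\sum_{m\in\mathbb Z}\varphi(t-m)=1,\qquad\varphi(t/2)=\sum_{\nu=0}^{q+1}g_\nu\,\varphi(t-\nu),\qquad g_\nu=2^{-q}\binom{q+1}\nu .
\]
The $g_\nu$ with even index sum to one, and so do those with odd index.

Let $h=\ell\Delta_n\le1$, where the integer $\ell$ is chosen later. Put $h_k=2^kh$, and let $k_*$ be the first $k\ge0$ with $h_k\ge1$. For $t\in[0,1]$ define
\[
\varphi_{km}(t):=\varphi(t/h_k-m),\qquad S_k(t):=\sum_{-q\le m<1/h_k}Z_{mh_k}\varphi_{km}(t).
\]
The restriction of $S_0$ to $[0,t_{j+1}]$ is a function of the data up to time $t_j$. Moreover, $S_0(t)$ is a convex combination of values of $Z$ on $[t-(q+1)h,t]$, and $S_0'(t)=\sum_m(Z_{mh}-Z_t)\varphi'_{0m}(t)$ almost everywhere. Put
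\[
\omega_j:=\sup_{t_j\le t\le t_{j+1}}|Z_{t_j}-S_0(t)| .
\]
By \eqref{osc},
\begin{equation}\label{S0}
S_0(0)=Z_0,\qquad\E\omega_j^2\le\frac{Ch}N,\qquad\E\int_0^1S_0'(t)^2\,dt\le\frac C{Nh}.
\end{equation}
Write $S_0=\sum_{k<k_*}(S_k-S_{k+1})+S_{k_*}$ and use the refinement identity. This gives
\[
S_0=\sum_{k=0}^{k_*}\ \sum_{-q\le m<1/h_k}d_{km}\varphi_{km},
\]
where $d_{k_*m}=Z_0$ and
\[
d_{km}=Z_{mh_k}-\sum_{m':\,0\le m-2m'\le q+1}g_{m-2m'}Z_{2m'h_k}\qquad(k<k_*).
\]
The last sum is a convex combination of values of $Z$ on $[(m-q-1)h_k,mh_k]$. So $d_{km}$ is a function of the data up to time $(mh_k)\vee0$, which is when $\varphi_{km}$ starts to act. By \eqref{osc},
\begin{equation}\label{dkm}
\E d_{km}^2\le Ch_k/N .
\end{equation}

\medskip\noindent\textit{Step 3: absorbing $S_0$ into the trend.}
Let $f(y)=\cos^2(\pi y/2)1_{\{|y|\le1\}}$, the prior familiar from the van Trees inequality \cite{GL95}. Since $\sqrt f$ is Lipschitz with compact support, $\Hel^2(f,f(\cdot-x))\le Cx^2$. In families (A) and (C), let $\zeta_{km}$ be independent with density $f$, and set
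\[
v=\sum_{k=0}^{k_*}\ \sum_{-q\le m<1/h_k}\sigma_k\zeta_{km}\varphi_{km},\qquad\sigma_k:=\sigma_*h^\beta2^{k\beta/2}.
\]
Level $k$ has $\mathcal C^\beta$-norm at most $C\sigma_kh_k^{-\beta}=C\sigma_*2^{-k\beta/2}$. Thus $\|v\|_{\mathcal C^\beta}\le1$ surely, if $\sigma_*=\sigma_*(\beta)\le1/4$ is small enough. Put
\[
\widetilde\zeta_{km}:=\zeta_{km}+\theta d_{km}/\sigma_k,\qquad
\widetilde v:=\sum_{k,m}\sigma_k\widetilde\zeta_{km}\varphi_{km}=v+\theta S_0 .
\]
We first reveal $X_0=(X^i_0)_i$. Then, for $j=0,\dots,n-1$, we reveal the $\widetilde\zeta_{km}$ with $(mh_k)\vee0=t_j$, and after them $X_{t_{j+1}}$.

The variable $\zeta_{km}$ has no influence on the system before time $(mh_k)\vee0$. So it is independent of everything revealed before $\widetilde\zeta_{km}$, while $d_{km}$ is a function of those variables. The conditional density of $\widetilde\zeta_{km}$ is therefore $f(\cdot-\theta d_{km}/\sigma_k)$, and it is $f$ for the parameter $0$. By \eqref{dkm}, these variables contribute at most
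\begin{equation}\label{costA}
C\sum_{k=0}^{k_*}\frac1{h_k}\cdot\frac{\theta^2h_k}{N\sigma_k^2}\le\frac{C\theta^2}{Nh^{2\beta}}
\end{equation}
to the quantity $\mathcal E$ of Lemma~\ref{seq}. When $X_{t_{j+1}}$ is revealed, $\widetilde v$ is already known on $[t_j,t_{j+1}]$.

\medskip\noindent\textit{Step 4: absorbing $S_0$ into the latent factors.}
In family (B) put $\widetilde U^i=U^i+\theta S_0$. We reveal $X_0$ and then $\widetilde U_0$. For each $j$ we reveal the increments of $\widetilde U$ on $[t_j,t_{j+1}]$, and after them $X_{t_{j+1}}$. Given the past, each piece of $\widetilde U$ has a Gaussian law with a known shift. A shift of Cameron--Martin norm $x$ has squared Hellinger distance $2(1-e^{-x^2/8})\le x^2/4$. By \eqref{S0}, the contribution to $\mathcal E$ is at most
\begin{equation}\label{costB}
N\theta^2\,\E\Big[Z_0^2+\int_0^1S_0'(t)^2\,dt\Big]\le\frac{C\theta^2}h .
\end{equation}

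\medskip\noindent\textit{Step 5: proof of (i).}
Let $T^i=\widetilde v$ in family (A) and $T^i=\widetilde U^i$ in family (B). Condition on everything revealed before $X_{t_{j+1}}$. On $[t_j,t_{j+1}]$, the process $\xi_t=X_t-X_{t_j}$ is a diffusion with squared volatilities
\[
\chi\Big(T^i(t)+\theta\big(Z_{t_j}-S_0(t)\big)+\theta z(\bar\xi_t)\Big),\qquad z(x):=\arctan(\tan Z_{t_j}+x)-Z_{t_j}.
\]
Here $z(0)=0$ and $|z'|\le1$. By Lemma~\ref{onestep}, deleting the term $\theta z(\bar\xi_t)$ changes the law of $X_{t_{j+1}}$ by at most $C\theta^2\Delta_n$ in $\Hel^2$.

The resulting law is a product of $N$ Gaussian laws with means $X^i_{t_j}$. So is the kernel for the parameter $0$, whose variances are $\int_{t_j}^{t_{j+1}}\chi(T^i(t))\,dt$. The logarithms of corresponding variances differ by at most $C\theta\omega_j$. Hence the two product laws are within $CN\theta^2\omega_j^2$ in $\Hel^2$. By the triangle inequality and \eqref{S0}, the $n$ observation steps contribute at most $C\theta^2(1+nh)\le C\theta^2\ell$. Adding \eqref{costA} or \eqref{costB}, we find
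\[
\mathcal E\le C\theta^2\Big(\ell+\frac1{Nh^{2\beta}}\Big)\ \text{ in (A)},\qquad
\mathcal E\le C\theta^2\Big(\ell+\frac1h\Big)\ \text{ in (B)}.
\]
Take $\ell=\lceil r_{N,n}^{-2}\rceil$, so that $\ell\le\lceil\sqrt n\,\rceil\le n$.
\begin{itemize}
\item If $N\ge n^{\beta-1/2}$, then $\ell\ge(N\Delta_n^{2\beta})^{-1/(2\beta+1)}$, that is, $1/(Nh^{2\beta})\le\ell$. We use (A).
\item Otherwise $\ell\ge\sqrt n$, that is, $1/h\le\ell$. We use (B).
\end{itemize}
In both cases $\mathcal E\le C\theta^2/r_{N,n}^2$. Choose $\theta=\delta'r_{N,n}$, with $\delta'\le1$ so small that $3\mathcal E^{1/3}\le\varepsilon/2$. Lemma~\ref{seq}, \eqref{sep} and \eqref{reduce} prove (i) with $\delta=\gamma_{\varepsilon/2}\delta'$.

\medskip\noindent\textit{Step 6: proof of (ii).}
For fixed $\theta$, the bound of Step 5 does not tend to zero. We improve it with a further nuisance variable in each sampling interval, which is never revealed.

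Use family (C) with $h=\Delta_n$, and compare $\theta=1$ with $\theta=0$. Let $\Psi\not\equiv0$ be smooth, supported in $(0,1)$, with $0\le\Psi\le1$. Set
\[
w=\sigma_0\sum_{j<n}\zeta'_j\Psi_j,\qquad\Psi_j(t)=\Psi(t/\Delta_n-j),\qquad\sigma_0=\sigma_*\Delta_n^\beta,
\]
where the $\zeta'_j$ are new independent variables with density $f$. For small $\sigma_*$ we have $\|w\|_{\mathcal C^\beta}\le1/2$. We reveal the same variables as in Step 3, and \eqref{costA} remains valid.

Condition on everything revealed before $X_{t_{j+1}}$. Then $\zeta'_j$ still has density $f$, and $|\widetilde v|\le1+\pi/2$ almost surely. On $[t_j,t_{j+1}]$, all particles have the same squared volatility
\[
c_t=\big(1+\sigma_0\zeta'_j\Psi_j(t)\big)\,g_\theta(t)\,e^{\theta z(\bar\xi_t)},\qquad
g_\theta(t):=e^{\widetilde v(t)+\theta(Z_{t_j}-S_0(t))}.
\]
Their brackets therefore share the clock $\tau(t)=\int_{t_j}^tc_r\,dr$. By Knight's theorem \cite[Section V.1]{RY99}, $\xi_t=\mathsf B_{\tau(t)}$ for a standard Brownian motion $\mathsf B$ in $\R^N$, defined on an extended space. This holds conditionally on any value of $\zeta'_j$. Hence $\mathsf B$ is independent of $\zeta'_j$.

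Separating variables in $\tau'(t)=c_t$ shows that $\tau:=\tau(t_{j+1})$ solves $F_\theta(\tau)=\Gamma_\theta(\zeta'_j)$, where
\[
F_\theta(x):=\int_0^xe^{-\theta z(\bar{\mathsf B}_r)}\,dr,\qquad
\Gamma_\theta(y):=\int_{t_j}^{t_{j+1}}\big(1+\sigma_0y\Psi_j(t)\big)g_\theta(t)\,dt .
\]
The function $\Gamma_\theta$ is affine, with slope between $C^{-1}\sigma_0\Delta_n$ and $C\sigma_0\Delta_n$, and $F_0$ is the identity. For both parameters the observed increment is $\mathsf B_\tau$. So the squared Hellinger distance between the two kernels is at most the mean, over $\mathsf B$, of that between the two conditional laws of $\tau$.

Given $\mathsf B$, the variable $\Gamma_0^{-1}(\tau)$ has density $f$ for $\theta=0$. For $\theta=1$ it has density $(f\circ\Upsilon)\Upsilon'$ on $\{\Gamma_0>0\}$, where
\[
\Upsilon:=\Gamma_1^{-1}\circ F_1\circ\Gamma_0
\]
is increasing and continuously differentiable. On $[-2,2]$ we have $0<\Gamma_0\le C_1\Delta_n$ for an absolute constant $C_1$. Put
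\[
\omega:=\omega_j+\sup_{r\le C_1\Delta_n}|\bar{\mathsf B}_r| .
\]
Then $|g_1/g_0-1|\le C\omega$, and $|F_1'-1|\le C\omega$ on $[0,C_1\Delta_n]$. Consequently, for $|y|\le2$,
\[
|\Upsilon(y)-y|=\frac{|F_1(\Gamma_0(y))-\Gamma_1(y)|}{\Gamma_1'}\le\frac{C_2\,\omega}{\sigma_0},\qquad|\Upsilon'(y)-1|\le C\omega .
\]
Suppose first that $C_2\omega\le\sigma_0$. Then both densities are supported in $[-2,2]$, by monotonicity of $\Upsilon$. As $\sqrt f$ is Lipschitz, their squared Hellinger distance is at most $C\omega^2/\sigma_0^2$. If $C_2\omega>\sigma_0$, the same bound holds because $\Hel^2\le2$.

By \eqref{S0} and Doob's inequality, $\E\omega^2\le C\Delta_n/N$. Summing over the $n$ steps and adding \eqref{costA} gives
\[
\mathcal E\le\frac C{N\Delta_n^{2\beta}} .
\]
Finally, let $\rho_0=\gamma_{1/2}/2$. By \eqref{sep} and Theorem~\ref{upper}(i), uniformly in $v$ and $w$,
\[
\P\big(\ns{\Theta^N}<\rho_0\big)\le C/N\le C(N\Delta_n^{2\beta})^{-1/3}.
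\]
Now (ii) follows from Lemma~\ref{seq} and \eqref{reduce}. The last assertion of the theorem holds because families (A) and (C) have $b=0$ and depend only on $(t,\mu)$.\qed

\subsection{Proof of Corollary \ref{main}}

Write $r=r_{N,n}$. If $r\le1/(2q+1)$, take $\ell=\lfloor r^{-2}\rfloor$. Then $\ell^{-1}\le2r^2$, $h\le r^2$ and $Nh^{2\beta}\le r^2$. Theorem~\ref{upper}(i) gives the upper bound in (i). If $r>1/(2q+1)$, the zero estimator suffices, since $\ns{\Theta^N}\le K^2$.

Any estimator $\check\Theta$ yields the test that rejects when $\ns{\check\Theta}\ge\rho/2$. By Chebyshev's inequality,
\[
\mathcal R_{N,n}(\rho)\le8\rho^{-2}\sup_\M\E\ns{\check\Theta-\Theta^N}^2 .
\]
With Theorem~\ref{lower}(i) for $\varepsilon=1/2$, this proves the lower bound in (i). It also shows that $\mathcal R_{N,n}(\rho)\le Cr^2/\rho^2$. The risk is at most one and is nonincreasing in $\rho$. Moreover, $r\to0$ if and only if $N\Delta_n^{2\beta}\to0$. Parts (ii) and (iii) now follow from Theorem~\ref{lower}.\qed

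\subsection{Proof of Propositions \ref{boot} and \ref{gof}}

By independence of the signs and \eqref{block},
\[
\E\Big\|\widehat\Theta^{(j)}-\sum_me^{(j)}_m\Xi_m\Big\|_\star^2=\sum_m\E\ns{\widehat\Theta_m-\Xi_m}^2\le C\epsilon^2=o(1/\ell).
\]
Put $e^{(0)}_m=1$, and add the signs of each block to the filtration at the end of that block. The vectors $(e^{(j)}_m\Xi_m)_{0\le j\le J}$ are then martingale differences in $\mathbb H^{J+1}$. Their components are conditionally uncorrelated, and each has the conditional covariance of $\Xi_m$. Step 4 of the proof of Theorem~\ref{upper} applies to them and yields
\begin{equation}\label{joint}
\sqrt\ell\,\big(\widehat\Theta-\Theta^N,\widehat\Theta^{(1)},\dots,\widehat\Theta^{(J)}\big)\xrightarrow{\ \mathcal L\ }(\mathcal G_0,\dots,\mathcal G_J),
\end{equation}
with independent copies $\mathcal G_j$ of $\mathcal G$. Since $\Sigma\ne0$, the variable $\ns{\mathcal G}^2$ is a nontrivial weighted sum of independent $\chi^2_1$ variables, so it has no atoms. Under $H_0$ we have $\Theta^N=0$. The number of $j$ with $\ns{\widehat\Theta^{(j)}}\ge\ns{\widehat\Theta}$ is then asymptotically uniform on $\{0,\dots,J\}$. This proves the statement on the level.

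If $\psi=0$ and $\ns{\Theta^N}\ge\rho$, then $\ns{\widehat\Theta-\Theta^N}$ or one of the $\ns{\widehat\Theta^{(j)}}$ is at least $\rho/2$. Eventually each of these variables has second moment at most $C/\ell$, uniformly over $\M$. Chebyshev's inequality completes the proof of Proposition~\ref{boot}.

We turn to Proposition~\ref{gof}. The residuals $\Delta_n^{-1}(X^i_{t_{j+1}}-X^i_{t_j})^2-c^i_{t_j}$ have bounded second moments, and their $\mathcal F_{t_j}$-conditional means are $O(\Delta_n^\beta+\Delta_n^{1/2})$. Their average over $(i,j)$, with bounded $\mathcal F_{t_j}$-measurable weights, is therefore $O_\P(\Delta_n^\beta+\Delta_n^{1/2})$. By Lemma~\ref{basic}(iii), the empirical Gram matrix of the regressors converges in probability to an invertible matrix.

If $c=c_\lambda$, it follows that $\widehat\lambda-\lambda=O_\P(\Delta_n^\beta+\Delta_n^{1/2})$. The measure $\widetilde\Theta$ is a quadratic polynomial in $\widehat\lambda$ with coefficients bounded in $\mathbb H$. Using Lemma~\ref{basic}(i) for the Riemann sum, we obtain
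\[
\ns{\widetilde\Theta-\Theta^N}=O_\P(\Delta_n^\beta+\Delta_n^{1/2})=o_\P(\ell^{-1/2}).
\]
Hence \eqref{joint} holds with $\widetilde\Theta$ in place of $\Theta^N$, and the level tends to $\alpha$.

If only $L=0$, the same residual bound and Lemma~\ref{basic}(iii) still give $\widehat\lambda\to\lambda$ in probability. Then $\widehat\Theta-\widetilde\Theta$ converges in probability to
\[
D(c-c_\lambda)(t,x,\mu_t,y)\,c(t,y,\mu_t)\,\mu_t(dx)\mu_t(dy)\,dt,
\]
which is nonzero by assumption. All $\widehat\Theta^{(j)}$ tend to zero in probability, so the test rejects with probability tending to one.\qed

\end{document}
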